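# A Short Proof of the Guarantees for Multiply Robust Federated Estimation of Targeted Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Shen and Zubizarreta estimate a treatment effect at a target site by averaging estimators from several sites with penalized, data-driven weights. Their main theorem says that the average is asymptotically normal, has an estimable variance, and is at least as precise as the target-only estimator, strictly so when some source is informative. We give a short, self-contained proof. A biased source receives no weight, because handing its weight to the target would lower the criterion. What remains is to find the shortest vector in a convex hull of influence functions, and one projection inequality gives both the limit law and the variance comparison. The proof needs no rate or limit for the weights and no matrix inverse. It also covers weights fitted separately in the two treatment arms, which is how the estimator was defined but not how it was analyzed.

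## 1 Introduction

A site with few patients can learn more about a treatment by borrowing from other sites. Those sites may serve different populations, record different covariates and fit incorrect models, so borrowing can also do harm. Han, Shen and Zubizarreta [7], hereafter HSZ, address this in two stages. Each site produces a multiply robust estimate of the target effect, and a penalized regression of influence functions decides how to average the estimates. Their Theorem 3 says that the average supports valid inference and loses no precision.

We reprove that theorem and the two that precede it, keeping their numbering. The proof of Theorem 3 rests on three elementary facts: an *exact formula for the bias* of a site, an *exchange of weight* between a source and the target, and the *projection inequality* for a convex set. From probability it uses only Markov's and Chebyshev's inequalities, dominated convergence, and the classical limit theorems.

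HSZ refer to regularity conditions but do not collect them in one place. We state them in Section 5. Section 6 shows that the conditions on the penalty, the biased sources and the nuisance limits cannot simply be dropped.

### 1.1 Related Work and Contributions

The proof in [7] establishes site-level consistency in four cases, using risk bounds for model mixing from [10], and then computes the bias separately. For the estimated weights it appeals to Lemmas 4 and 5 and Proposition 1 of Han, Hou, Cho, Duan and Cai [6], whose method builds on [2]. That argument, also followed in [1], introduces an auxiliary minimizer restricted to the valid sources. It shows that this minimizer is within $O_p(N^{-1/2})$ of the optimal weights, and then that it agrees with the actual minimizer. We work with the actual minimizer throughout and compare the value of its criterion with two other values.

Short arguments exist for neighboring problems. Wang et al. [12] treat a single penalized coefficient through its soft-thresholding formula, with the range of penalties that we use. For unpenalized averaging, Lavancier and Rochet [9, Theorem 3.1] bound the distance to the best combination in a convex set, assuming a nonsingular error matrix. García Meixide and Ríos Insua [5, Proposition 3] allow a singular covariance when all estimators are valid. Our projection step is a version of their idea, and our exchange step is an instance of exact penalization [4].

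At the site level, the bias formula is that of [14, 7] with a shorter derivation. Cross-fitting [3] and reading the efficient influence function off a second-order remainder [8] are standard. The mixing risk bounds [13, 10] turn out to be unnecessary: a finite-model posterior consistency argument takes their place.

Our contribution is the resulting proof for any fixed number of sources, together with the variance comparison for arm-specific weights. HSZ define one weight vector per arm, but their proof uses a single vector that is optimal for the contrast. Lower variance in each arm does not in general imply lower variance of the difference, so we treat both versions.

## 2 Preliminaries

The finite set of sites $\mathcal K$ consists of a target $T$ and sources $\mathcal S$. The sites are independent. Site $k$ holds $n_k$ i.i.d. copies of $(X,A,Y)$ with law $P_k$, where $A\in\{0,1\}$ is the treatment. With $N=\sum_k n_k$, we assume $n_k/N\to p_k>0$. The target records only a subvector $V$ of the covariates, and there we set $X=V$. An observation $O$ includes its site label $R$, and $I_k=1(R=k)$.

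The estimand is $\Delta_T=\mu_1-\mu_0$, where $\mu_a=E_T\{Y(a)\}$. Expectations without a site subscript refer to the pooled law $\sum_kp_kP_k$. The assumptions of HSZ are:

- **(A1)** $Y=Y(A)$.
- **(A2), (A4)** $E_k\{Y(a)\mid X,A\}=E_k\{Y(a)\mid X\}$, at the target and at the sources respectively.
- **(A3), (A5)** $0<P_k(A=1\mid X)<1$, at the target and at the sources respectively.
- **(A6)** $E_k\{Y(a)\mid V\}=\tau_a(V):=E\{Y(a)\mid V\}$ for all $k$.
- **(A7)** $0<P(R=k\mid V)<1$ for $k\in\mathcal S$.

By (A7), the law of $V$ at the target has a density $\zeta_k$ with respect to its law at site $k$. The other nuisance functions are

$$\pi_{a,k}=P_k(A=a\mid X),\qquad m_{a,k}=E_k(Y\mid X,A=a),\qquad \tau_{a,k}=E_k(m_{a,k}\mid V).$$

**Theorem 1.** *Under (A1)–(A7), $\tau_{a,k}=\tau_a$ and $\mu_a=P_T\tau_{a,k}$ for every site $k$.*

We write $P_kf$ and $\mathbb P_kf$ for the population and sample means at site $k$, and $\|\cdot\|_k$ for the $L_2(P_k)$ norm. We also put

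$$\langle f,g\rangle=\sum_kp_kP_k(fg),\quad \|f\|^2=\langle f,f\rangle,\quad \|f\|_N^2=\frac1N\sum_{i=1}^Nf(O_i)^2,\quad W(f)=\frac1{\sqrt N}\sum_{i=1}^Nf(O_i).$$

Let $\mathcal H$ be the space of square-integrable functions with mean zero at every site. For fixed $f\in\mathcal H$, the central limit theorem and the law of large numbers give

$$W(f)\xrightarrow{d}\mathcal N(0,\|f\|^2),\qquad \|f\|_N\xrightarrow{p}\|f\|.\tag{1}$$

## 3 Site-specific Estimators

Suppressing the indices $(a,k)$ on the fitted functions, the estimator from site $k$ is

$$\hat\mu_{a,k}=\mathbb P_k\hat u+\mathbb P_T\hat\tau,\qquad \hat u=\hat\zeta\left\{\frac{1(A=a)}{\hat\pi}(Y-\hat m)+\hat m-\hat\tau\right\}.\tag{2}$$

At the target we take $\hat\zeta=1$ and $\hat\tau=\hat m$. Then (2) is the usual augmented inverse probability weighted estimator, so the target needs no separate analysis. The estimated influence function is

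$$\hat\xi_{a,k}=\frac{N}{n_k}I_k(\hat u-\mathbb P_k\hat u)+\frac{N}{n_T}I_T(\hat\tau-\mathbb P_T\hat\tau).\tag{3}$$

It is centered within sites, as in the variance calculations of HSZ.

Their proof assumes sample splitting, which we take to be cross-fitting. Each site is divided into the same fixed number of folds, of equal size up to rounding. The functions evaluated on a fold are fitted without that fold of any site.

HSZ fit $\hat\zeta$ by exponential tilting and $\hat\tau$ by regressing $\hat m$ on $V$. Nothing below depends on these choices. Each of $\hat\pi$ and $\hat m$ is a mixture $\hat f=\sum_j\omega_j\hat f^j$ of finitely many candidates, with

$$\omega_j=\frac1n\sum_{i=0}^{n-1}\frac{\exp(-\kappa L_{j,i})}{\sum_l\exp(-\kappa L_{l,i})}.\tag{4}$$

Here $\kappa>0$ is fixed, and $L_{j,i}$ is the total loss of candidate $j$, fitted on a training set, over the first $i$ of $n\to\infty$ validation observations. The loss is logarithmic for a binary response and quadratic otherwise. Outcome models use only observations with $A=a$. The candidates may be refitted before they are mixed.

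## 4 Federated Global Estimator

Let $c\in\{0,1,\Delta\}$. For $\mu_c$, $\hat\mu_{c,k}$ and the influence functions of the sites, the index $\Delta$ means arm 1 minus arm 0. Put $\hat\delta_{c,k}=\hat\mu_{c,k}-\hat\mu_{c,T}$. The weight vector $\hat\eta_c$ is any measurable minimizer of

$$\sum_{i=1}^N\Big[\hat\xi_{c,T}(O_i)-\sum_k\eta_k\big\{\hat\xi_{c,T}(O_i)-\hat\xi_{c,k}(O_i)-\hat\delta_{c,k}\big\}\Big]^2+\lambda\sum_k|\eta_k|\hat\delta_{c,k}^2$$

over nonnegative weights $(\eta_k)_{k\in\mathcal K}$ that sum to one. The penalty $\lambda\ge0$ may depend on $c$ and on the data. After division by $N$, the criterion is

$$Q(\eta)=\Big\|\sum_k\eta_kw_k\Big\|_N^2+\rho\sum_k\eta_k\hat\delta_{c,k}^2,\qquad w_k=\hat\xi_{c,k}+\hat\delta_{c,k},\qquad \rho=\lambda/N.\tag{5}$$

Set $\hat\mu_{c,G}=\sum_k\hat\eta_{c,k}\hat\mu_{c,k}$ and $\hat\phi_c=\sum_k\hat\eta_{c,k}\hat\xi_{c,k}$. The estimator has two versions.

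- With *arm-specific weights*, as in the definition in HSZ, $\hat\Delta_G=\hat\mu_{1,G}-\hat\mu_{0,G}$ and $\hat\phi=\hat\phi_1-\hat\phi_0$.
- With *common weights*, as in their proof, $\hat\Delta_G=\hat\mu_{\Delta,G}$ and $\hat\phi=\hat\phi_\Delta$.

In both, the variance estimator is the plug-in $\hat{\mathcal V}=\|\hat\phi\|_N^2$.

## 5 Theoretical Guarantees

We assume throughout (A1)–(A7) and the following bounds, which are implied by the conditions of Theorem 2 in HSZ.

**(R)** At each site, $P_kY^2<\infty$. The functions $m_{a,k}$, $\hat\zeta$, $\hat\tau$ and all candidates are bounded by a constant. Candidates scored by logarithmic loss are bounded away from 0 and 1.

It follows that $|\hat u|\le C(1+|Y|)$, where $C$ denotes a generic constant. Hence every $\hat\mu_{c,k}$ and every $\|\hat\xi_{c,k}\|_N$ is $O_p(1)$.

### 5.1 Site-specific Estimator

Let $\epsilon_{a,k}$ be the maximum over folds of

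$$\|\hat\pi-\pi\|_k\|\hat m-m\|_k+\|\hat\zeta-\zeta\|_k\|\hat\tau-\tau\|_k.$$

Limits of fitted functions are taken in $\|\cdot\|_k$, in probability. They are nonrandom and do not depend on the subsample used for fitting.

Call site $k$ *regular for arm $a$* if $\epsilon_{a,k}=o_p(N^{-1/2})$ and $\hat\pi,\hat m,\hat\zeta,\hat\tau$ have limits $\bar\pi,\bar m,\bar\zeta,\bar\tau$. The limits need not be the true functions. Let $\bar u$ be $\hat u$ evaluated at the limits, and define

$$\xi_{a,k}=\frac{I_k}{p_k}(\bar u-P_k\bar u)+\frac{I_T}{p_T}(\bar\tau-P_T\bar\tau)\in\mathcal H.$$

**Theorem 2.**

*(a) $\hat\mu_{a,k}-\mu_a=O_p(N^{-1/2}+\epsilon_{a,k})$.*

*(b) If site $k$ is regular for arm $a$, then*

$$\sqrt N(\hat\mu_{a,k}-\mu_a)=W(\xi_{a,k})+o_p(1),\qquad \|\hat\xi_{a,k}-\xi_{a,k}\|_N=o_p(1).\tag{6}$$

*(c) If in addition the four limits are the true functions, then the asymptotic variance $\|\xi_{a,k}\|^2$ is the semiparametric efficiency bound for the functional $P_T\tau_{a,k}$, in the model that leaves the site laws unrestricted.*

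*(d) Suppose that all candidates have limits, that some treatment or outcome candidate has the correct limit, and that $\hat\zeta$ or $\hat\tau$ has the correct limit. Then $\hat\mu_{a,k}$ is consistent.*

### 5.2 Federated Global Estimator

Let $\mathcal G_a$ be the set of sites that are regular for arm $a$, and let $\mathcal G_\Delta=\mathcal G_0\cap\mathcal G_1$. Our condition on the sites and the penalty is:

**(D$_c$)** $T\in\mathcal G_c$, $\ \rho/N\xrightarrow{p}0$, and $\rho\hat\delta_{c,k}^2\xrightarrow{p}\infty$ for every $k\notin\mathcal G_c$.

The oracle property that HSZ import from [6] excludes biased sources using $\rho\asymp N^\nu$ with $0<\nu<1/2$. When the target is regular and the excluded sources have nonzero limiting bias, (D$_c$) holds for every $0<\nu<1$. When all sites are regular, it holds even for $\lambda=0$.

Define

$$\phi_c=\text{the vector of least norm in the convex hull of }\{\xi_{c,k}:k\in\mathcal G_c\}.$$

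The target-only estimator has asymptotic variance $\mathcal V_T=\|\xi_{\Delta,T}\|^2$.

**Theorem 3.** *For arm-specific weights, assume (D$_0$) and (D$_1$) and put $\phi=\phi_1-\phi_0$. For common weights, assume (D$_\Delta$) and put $\phi=\phi_\Delta$. Let $\mathcal V=\|\phi\|^2$.*

*(a) In both versions, $\sqrt N(\hat\Delta_G-\Delta_T)\xrightarrow{d}\mathcal N(0,\mathcal V)$ and $\hat{\mathcal V}\xrightarrow{p}\mathcal V$. In particular $\hat\Delta_G$ is consistent and, if $\mathcal V>0$,*

$$\sqrt{N/\hat{\mathcal V}}\,(\hat\Delta_G-\Delta_T)\xrightarrow{d}\mathcal N(0,1).$$

*(b) With common weights, $\mathcal V\le\mathcal V_T$. The inequality is strict if and only if some source $s\in\mathcal G_\Delta$ has*

$$\gamma_s:=\langle\xi_{\Delta,T},\,\xi_{\Delta,s}-\xi_{\Delta,T}\rangle<0.$$

*(c) Suppose that $\bar\tau_{a,k}=\tau_a$ whenever $k\in\mathcal G_a$, and let $v_a=P_T\bar u_{a,T}^2/p_T$. Then $\mathcal V\le\mathcal V_T$ with arm-specific weights as well. The inequality is strict if, for some arm $a$, $v_a>0$ and $\mathcal G_a$ contains a source. Moreover $\gamma_s=-(v_0+v_1)$, so $\gamma_s<0$ gives strict improvement in both versions.*

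HSZ use influence functions built from the true nuisance functions at the target and at every retained source. The hypothesis of (c) therefore holds in their setting. Their informative-source condition says that $\eta_s\gamma_s\ne0$, where $\eta_s\ge0$ is the optimal weight when $s$ is the only source. Since $\gamma_s>0$ forces $\eta_s=0$, their condition implies $\gamma_s<0$. Theorem 3 thus gives all their conclusions for both versions.

Part (c) also shows that, in their setting, every regular source is informative unless the target outcome is a deterministic function of $(V,A)$.

## 6 Examples

Each example has one source $s$. In the first two we use common weights and a constant $V$. Then $\hat\xi_{\Delta,T}$ and $\hat\xi_{\Delta,s}$ are asymptotically orthogonal. Let their squared norms tend to $v>0$ and $v'>0$.

**A penalty that is too small.** Suppose the source has limiting bias $\delta\ne0$ and $\lambda=o(N)$. As a function of the source weight $\eta$, the criterion (5) tends to $(1-\eta)^2v+\eta^2(v'+\delta^2)$. The minimizer of this limit is positive, so $\hat\Delta_G$ is inconsistent.

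**A source that is neither regular nor detectably biased.** Suppose the source has bias $d/\sqrt N$ with $d\ne0$. By (7) below, this arises from constant errors of order $N^{-1/4}$ in $\hat\pi$ and in the outcome model of one arm. If $\rho=o(N)$, the source weight tends to $v/(v+v')$. The limit law then has the nonzero mean $dv/(v+v')$.

**Incorrect limits.** At both sites let $X=V$ be a uniform random sign and $A$ an independent fair coin, with $\hat\pi=1/2$. At the target let $Y=0$, $\hat m_{1,T}=V$ and $\hat m_{0,T}=-V$. At the source let $Y$ be independent standard normal noise, and use the true nuisance functions. Both sites are regular, and

$$\xi_{1,T}=\xi_{0,T}=I_T(1-2A)V/p_T,\qquad \xi_{a,s}=2I_s1(A=a)Y/p_s.$$

Each arm gives the source positive weight, so arm-specific weights yield $\mathcal V>0=\mathcal V_T$. Also $\|\xi_{a,T}\|^2>0$, although the efficiency bound is zero. The product-rate conditions alone therefore give neither Theorem 2(c) nor Theorem 3(c).

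## 7 Conclusion

The influence function of the federated estimator, for an arm or for the contrast, is the shortest convex combination of the influence functions of the regular sites. Normality, variance estimation and the gain in precision all follow from this description. As in HSZ, the results hold for fixed site laws, and the second example shows that biases of order $N^{-1/2}$ are not screened out. A cross-validated penalty is covered whenever it satisfies (D$_c$); we make no claim about unrestricted cross-validation.

## Appendix: Proofs

Sections A.1–A.3 contain the whole proof of Theorem 3. Section A.4 proves the two remaining site-level statements, which Theorem 3 does not use.

### A.1 Proof of Theorem 1

By (A1)–(A5), $m_{a,k}=E_k\{Y(a)\mid X\}$. Conditioning on $V$ and using (A6) gives $\tau_{a,k}=\tau_a$ almost surely under $P_k$, and hence under $P_T$ by (A7). Finally, $P_T\tau_a=\mu_a$ by (A6). ∎

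### A.2 Proof of Theorem 2(a) and (b)

Hold the fitted functions fixed. Then

$$E_k(\hat u\mid X)=\hat\zeta\,(1-\pi/\hat\pi)(\hat m-m)+\hat\zeta\,(m-\hat\tau).$$

Since $\hat\zeta$ is a function of $V$, the last term has mean $-P_k\{\hat\zeta(\hat\tau-\tau)\}$. Also $P_T(\hat\tau-\tau)=P_k\{\zeta(\hat\tau-\tau)\}$. Adding these gives the bias formula

$$P_k\hat u+P_T\hat\tau-P_T\tau=P_k\Big\{\frac{\hat\zeta}{\hat\pi}(\hat\pi-\pi)(\hat m-m)\Big\}-P_k\big\{(\hat\zeta-\zeta)(\hat\tau-\tau)\big\}=:B.\tag{7}$$

By (R) and the Cauchy–Schwarz inequality, $|B|\le C\epsilon_{a,k}$.

Up to a rounding error of $O_p(1/N)$, $\hat\mu_{a,k}$ is the average of the estimators computed on single folds. Fix a fold and condition on the others. With sample means taken over that fold, Theorem 1 and (7) show that its estimator has error

$$(\mathbb P_k-P_k)\hat u+(\mathbb P_T-P_T)\hat\tau+B.\tag{8}$$

The first two terms have conditional mean zero and variance $O(1/N)$. This proves (a).

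At a regular site, $B=o_p(N^{-1/2})$. Dominated convergence, with envelope $C(1+|Y|)$, gives

$$E\|\hat u-\bar u\|_k^2\to0,\qquad E\|\hat\tau-\bar\tau\|_T^2\to0,\tag{9}$$

where the second limit uses the absolute continuity from (A7). By Chebyshev's inequality, replacing $(\hat u,\hat\tau)$ with $(\bar u,\bar\tau)$ in (8) costs $o_p(N^{-1/2})$. Averaging over folds and using $n_k/N\to p_k$ gives the first relation in (6).

By (9) and Markov's inequality, $\mathbb P_k(\hat u-\bar u)^2$ and $\mathbb P_T(\hat\tau-\bar\tau)^2$ are $o_p(1)$. In particular, the sample means in (3) converge to $P_k\bar u$ and $P_T\bar\tau$. The second relation in (6) follows. ∎

### A.3 Proof of Theorem 3

Let $f$ lie in the convex hull that defines $\phi_c$. The function $t\mapsto\|\phi_c+t(f-\phi_c)\|^2$ on $[0,1]$ is smallest at $0$. Hence

$$\langle\phi_c,f-\phi_c\rangle\ge0,\qquad\text{or equivalently}\qquad\|f-\phi_c\|^2\le\|f\|^2-\|\phi_c\|^2.\tag{10}$$

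**Lemma A.1.** *Under (D$_c$), $\ \sqrt N(\hat\mu_{c,G}-\mu_c)=W(\phi_c)+o_p(1)$ and $\|\hat\phi_c-\phi_c\|_N=o_p(1)$.*

*Proof.* We drop the index $c$ within this proof. By linearity, (6) holds for $c=\Delta$ too.

*Exchange.* Let $b=\max_k\|w_k\|_N$, which is $O_p(1)$. Move the whole weight $\hat\eta_k$ of a source to the target. The vector $\sum_j\hat\eta_jw_j$ moves by at most $2b\hat\eta_k$ and stays in the ball of radius $b$, so its squared norm rises by at most $4b^2\hat\eta_k$. The penalty falls by $\rho\hat\delta_k^2\hat\eta_k$, because $\hat\delta_T=0$. Since $\hat\eta$ minimizes (5),

$$\rho\hat\delta_k^2>4b^2\quad\Longrightarrow\quad\hat\eta_k=0.$$

By (D$_c$), $\hat\eta$ is therefore supported on $\mathcal G$ with probability tending to one. We work on that event.

*Projection.* For $k\in\mathcal G$, (6) gives $\hat\delta_k=O_p(N^{-1/2})$. Hence $\rho\hat\delta_k^2=o_p(1)$ and $\|w_k-\xi_k\|_N=o_p(1)$. The law of large numbers, applied to the finitely many products $\xi_j\xi_k$, now gives

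$$Q(\eta)=\Big\|\sum_{k\in\mathcal G}\eta_k\xi_k\Big\|^2+o_p(1),$$

uniformly over weight vectors supported on $\mathcal G$. Write $\phi=\sum_{k\in\mathcal G}\bar\eta_k\xi_k$ for a fixed weight vector $\bar\eta$, and put $\tilde\phi=\sum_{k\in\mathcal G}\hat\eta_k\xi_k$. By (10),

$$\|\tilde\phi-\phi\|^2\le\|\tilde\phi\|^2-\|\phi\|^2=Q(\hat\eta)-Q(\bar\eta)+o_p(1)\le o_p(1).$$

So the coordinates of $\tilde\phi-\phi$ in a fixed orthonormal basis $(e_j)$ of the span of the $\xi_k$ are $o_p(1)$. Each $W(e_j)$ and $\|e_j\|_N$ is $O_p(1)$ by (1). Thus $W(\tilde\phi-\phi)$ and $\|\tilde\phi-\phi\|_N$ are $o_p(1)$.

Averaging (6) with the weights $\hat\eta_k$ gives both claims with $\tilde\phi$ in place of $\phi$, and the lemma follows. ∎

**Part (a).** In either version, the lemma gives $\sqrt N(\hat\Delta_G-\Delta_T)=W(\phi)+o_p(1)$ and $\|\hat\phi-\phi\|_N=o_p(1)$. Apply (1) and Slutsky's theorem.

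**Part (b).** The convex hull contains $\xi_{\Delta,T}$, so $\mathcal V\le\mathcal V_T$. If $\gamma_s<0$, a small step from $\xi_{\Delta,T}$ toward $\xi_{\Delta,s}$ reduces the norm, so $\mathcal V<\mathcal V_T$. If every $\gamma_s\ge0$, then $\langle\xi_{\Delta,T},\phi-\xi_{\Delta,T}\rangle\ge0$, so $\mathcal V\ge\mathcal V_T$.

**Part (c).** Now $\xi_{a,T}=h_a+r_a$, where

$$h_a=\frac{I_T}{p_T}(\tau_a-\mu_a),\qquad r_a=\frac{I_T}{p_T}\,\frac{1(A=a)}{\bar\pi_{a,T}}(Y-\tau_a),\qquad\|r_a\|^2=v_a.$$

Each $r_a$ has mean zero given $V$ at the target, so it is orthogonal to $h_0$ and $h_1$. Also $r_0r_1=0$. Hence $\mathcal V_T=\|h_1-h_0\|^2+v_0+v_1$.

For a source $s\in\mathcal G_a$, the function $\xi_{a,s}-h_a$ vanishes at the target. This gives $\langle\xi_{a,T},\xi_{a,s}-\xi_{a,T}\rangle=-v_a$, and likewise $\gamma_s=-(v_0+v_1)$ for a source $s\in\mathcal G_\Delta$. It also gives

$$\phi_a=h_a+t_ar_a+g_a,$$

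where $t_a\in[0,1]$ is the weight of the target in $\phi_a$ and $g_a$ vanishes at the target. With $f=\xi_{a,T}$, inequality (10) reads $\|g_a\|^2\le t_a(1-t_a)v_a$. Since $\|g_1-g_0\|^2\le2\|g_1\|^2+2\|g_0\|^2$,

$$\begin{aligned}\mathcal V&=\|h_1-h_0\|^2+\sum_at_a^2v_a+\|g_1-g_0\|^2\\&\le\|h_1-h_0\|^2+\sum_a(2t_a-t_a^2)v_a\\&=\mathcal V_T-\sum_a(1-t_a)^2v_a.\end{aligned}$$

If $v_a>0$ and $\mathcal G_a$ contains a source $s$, a small step from $\xi_{a,T}$ toward $\xi_{a,s}$ reduces the norm. Then $t_a<1$, and so $\mathcal V<\mathcal V_T$. ∎

### A.4 Proof of Theorem 2(c) and (d)

**Part (c).** Take a bounded $g\in\mathcal H$ and perturb every site law to $dP_j^t=(1+tg)\,dP_j$. A conditional mean under the perturbed law equals

$$E_j\{f(1+tg)\mid\cdot\,\}\big/E_j\{1+tg\mid\cdot\,\}.$$

The ratio $\zeta^t/\zeta$ equals $E_T(1+tg\mid V)/E_k(1+tg\mid V)$. The true $\zeta$ and $1/\pi$ are bounded, being limits of uniformly bounded functions. Each of the four nuisance functions therefore changes by $O(t)$ in $L_2(P_k)$.

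Formula (7) is an identity about observed-data laws. Apply it under the perturbed laws, with the unperturbed nuisance functions in the role of the fitted ones. Its right side is $O(t^2)$, and $P_k\bar u=0$, so

$$P_T^t\tau^t=P_k^t\bar u+P_T^t\tau+O(t^2)=P_T\tau+t\langle\xi_{a,k},g\rangle+O(t^2).$$

The bounded scores are dense in $\mathcal H$, and $\xi_{a,k}\in\mathcal H$. Thus $\xi_{a,k}$ is the canonical gradient, whose squared norm is by definition the efficiency bound [11, Section 25.3].

**Part (d).** We first show that a mixture (4) converges to the true function $f$ if some candidate, say the first, does. Let candidate $j$ have a different limit, and condition on the training set and on $n$.

The increments of $L_{j,i}-L_{1,i}$ are i.i.d. with variance at most $C$. Their mean tends in probability to a constant $\beta>0$. Indeed, under (R) either loss is Lipschitz in the prediction with constant $C(1+|Y|)$, and its expectation is uniquely minimized at $f$. For outcome models, uniqueness uses treatment positivity.

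The $i$th summand in (4) is at most $\min\{1,e^{-\kappa(L_{j,i}-L_{1,i})}\}$. When the mean increment exceeds $\beta/2$, Chebyshev's inequality bounds the conditional expectation of this summand, for $i\ge1$, by

$$e^{-\kappa i\beta/4}+\frac{16C}{i\beta^2}.$$

These bounds tend to zero, and so do their averages. Hence $\omega_j=o_p(1)$ for every candidate with an incorrect limit, and

$$\|\hat f-f\|_k\le\sum_j\omega_j\|\hat f^j-f\|_k=o_p(1).$$

Each product on the right of (7) now has a factor that tends to zero, and is dominated by the integrable function $C(1+\zeta)$. Therefore $B=o_p(1)$, and (8) gives consistency. ∎
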